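\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\title{Nonlinear Two-Time-Scale Stochastic Approximation:
An Information-Theoretic Phase Transition and the Optimal Rate Below It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
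\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\maketitle

\begin{abstract}
Consider nonlinear two-time-scale stochastic approximation with fast stepsize
$\alpha_k=\Theta(k^{-a})$, $a\in(1/2,1)$, and a nonlinear remainder of order $1+\rho$,
$\rho\in[0,1]$. In a normal form, Sarkar and Aggarwal proved that the standard slow update has
worst-case mean-square error $k^{-1}+k^{-a(1+\rho)}$, and that the second term can be removed
when the remainder is observed separately. We determine the best rate over \emph{all} slow
update rules that see only the iterates and the two noisy drifts. When $a(1+\rho)<1$, the
minimax mean-square error is
\[
  \Theta(k^{-\theta}),\qquad \theta=\frac{(1+\rho)(2+aD)}{2(1+\rho)+D},
\]
where $D$ is an effective dimension of the fast noise. For i.i.d.\ noise with nonsingular
covariance, $D$ is the dimension of the fast variable. Since $a(1+\rho)<\theta<1$, the standard
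rate can be improved by a power of $k$, yet no rule reaches $k^{-1}$, even with $o(k)$ extra
simulator calls. The threshold $a(1+\rho)=1$ is therefore information-theoretic. If the fast
noise may be degenerate and the fast dimension is at least two, no rule improves the exponent
$a(1+\rho)$ at all. The upper bound is attained by an online rule and holds globally, for
nonlinear fast dynamics with an unknown Lipschitz equilibrium map. Its proof combines an Abel
transform along stopping times with an occupation estimate for the fast iterate far below its
fluctuation scale.
\end{abstract}

\section{Introduction}

In two-time-scale stochastic approximation (TTSA) \cite{borkar1997}, a fast variable $x_k$ and a
slow variable $y_k$ are driven by noisy evaluations of two drifts:
\begin{align}
  x_{k+1}&=x_k+\alpha_k\big(h(x_k,y_k)+\xi_{k+1}\big),\label{eq:intro-fast}\\
  y_{k+1}&=y_k+\beta_k\big(g(x_k,y_k)+\zeta_{k+1}\big).\label{eq:intro-slow}
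\end{align}
The fast variable follows the root $\lambda(y_k)$ of $h(\cdot,y_k)$, and the goal is the root
$y^*$ of $y\mapsto g(\lambda(y),y)$. The usual separated stepsizes are
$\alpha_k=\Theta(k^{-a})$ with $a\in(1/2,1)$, and $\beta_k=\Theta(k^{-1})$.

With linear drifts the slow mean-square error is $O(k^{-1})$ whatever the value of $a$
\cite{konda2004}. With Lipschitz contractive maps, Chandak \cite{chandak} proved $O(k^{-a})$,
improving on Doan \cite{doan2023}. Han, Li, and Zhang \cite{han} recovered $O(k^{-1})$ under
nested local linearity, and gave a nonlinear example in which \eqref{eq:intro-slow} is slower.
The closest work to ours is that of Sarkar and Aggarwal \cite{sa}. They study the normal form
\begin{equation}\label{eq:normal-form}
  h(x,y)=-Ax,\qquad g(x,y)=-B(y-y^*)+Hx+R(x),\qquad \norm{R(x)}\le L_R\norm{x}^{1+\rho},
\end{equation}
and show that the worst-case rate of \eqref{eq:intro-slow} is $k^{-1}+k^{-a(1+\rho)}$. Their
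lower bound applies to that one update. They also obtain $O(k^{-1})$ for every $\rho$ by
subtracting a running average of $R(x_k)$. This correction needs the value $R(x_k)$ apart from
the rest of the drift, and they leave open its extension to problems where that value is
hidden. Later work treats the bias of smooth TTSA with constant stepsizes
\cite{lamouri,madhu}, and corrections that use derivative oracles in the non-expansive case
\cite{sa2}.

These results do not answer the following question.
\begin{quote}
\emph{Suppose that \eqref{eq:intro-fast} is given and that only the iterates and the noisy
drifts are seen. How fast can the slow variable converge if \eqref{eq:intro-slow} may be
replaced by any rule at all?}
\end{quote}
As in \cite{sa}, the fast recursion is left untouched. This is the situation of a controller
who steers agents running their own learning algorithm. If the fast recursion can be
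redesigned, then $O(k^{-1})$ is already known, through stepsizes of order $1/k$ on both scales
\cite{chandak,doan2024}.

\paragraph{Sharp rate over all slow rules.}
We show that the minimax mean-square error is of exact order $k^{-\theta}$, where
\begin{equation}\label{eq:theta}
  \theta=
  \begin{cases}
    \dfrac{(1+\rho)(2+aD)}{2(1+\rho)+D}, & a(1+\rho)<1,\\[3mm]
    1, & a(1+\rho)\ge1.
  \end{cases}
\end{equation}
The parameter $D$ equals the fast dimension $d$ when the fast noise has a nonsingular
covariance that is Lipschitz in the state. It is larger for less regular noise. The value
$D=\infty$, for which $\theta=\min\{1,a(1+\rho)\}$, stands for martingale noise subject only to
moment bounds. Table~\ref{tab:rates} compares the exponents.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Slow update & Fast noise & Sharp exponent & $a=3/5$, $\rho=0$\\
\midrule
Standard update \cite{sa} & moment bounds only & $a(1+\rho)$ & $3/5$\\
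Best rule & i.i.d., nonsingular, $d=1$ & \eqref{eq:theta} with $D=1$ & $13/15$\\
Best rule & i.i.d., nonsingular, $d=2$ & \eqref{eq:theta} with $D=2$ & $4/5$\\
Best rule & moment bounds only, $d\ge2$ & $a(1+\rho)$ & $3/5$\\
\bottomrule
\end{tabular}
\caption{Mean-square exponents below the threshold. The last three rows are proved here.}
\label{tab:rates}
\end{table}

\paragraph{Why discarding samples helps.}
The fast error has typical size $k^{-a/2}$, so a typical sample of $g$ has nonlinear bias
$k^{-a(1+\rho)/2}$. Now and then the fast iterate comes much closer to equilibrium. About
$k(rk^{a/2})^D$ of the first $k$ samples fall within distance $r$ of it, and their bias is only
$r^{1+\rho}$. Averaging these samples alone suggests the error
\begin{equation}\label{eq:tradeoff}
  r^{2(1+\rho)}+\frac{1}{k(rk^{a/2})^D},
\end{equation}
whose minimum, below the threshold, has order $k^{-\theta}$.

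\paragraph{Why the threshold cannot be moved.}
A change of $g$ within distance $r$ of the equilibrium can shift $y^*$ by $r^{1+\rho}$. Only
the samples just counted carry information about that change. Hence \eqref{eq:tradeoff} limits
every rule.

\paragraph{Technical novelty.}
The balance \eqref{eq:tradeoff} is the one familiar from pointwise nonparametric regression
\cite{stone,gaiffas}. Using only samples that land near the current estimate is the idea of
passive stochastic approximation, due to H\"ardle and Nixdorf \cite{hardle} and shown to be
rate-optimal for independent designs by Nazin, Polyak, and Tsybakov \cite{nazin}. Krishnamurthy
and Yin \cite{ky} applied it to gradients observed from another learner.

Our design is dependent, reacts to $y_k$, contracts around an unknown point, and need not have
a density. Two steps deal with this. The first is an occupation bound for a small ball whose
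center moves with the data, proved under fourth moments and with no logarithmic loss. Its test
function adapts the radial barriers and effective dimension of Meyers and Serrin
\cite{meyers}; see \cite{georgiou} for related random walks. The second is a choice of gain for
the center that makes the Abel cancellation used in \cite{sa} work on the retained samples, so
that no Jacobian has to be estimated. Freezing the slow iterate over batches is mentioned as a
possibility in \cite[Remark~3.8]{sa}, and geometrically growing batches are standard
\cite{friedlander}. The lower bound uses two-point testing \cite{tsybakov} and a multiscale
prior of the kind used for individual lower rates \cite{antos}.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item We give an online slow rule with error $O(k^{-\theta})$. Below the threshold, and for
every finite $D$, this improves the exponents $a(1+\rho)$ of \cite[Theorem~3.1]{sa} and $a$ of
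\cite[Theorem~2]{chandak}, with the same fast recursion and observations.
\item We prove this bound for general nonlinear drifts. It needs no localization, no a priori
moment estimates for the iterates, and no differentiability of $\lambda$.
\item We prove a matching lower bound for every slow rule, already within
\eqref{eq:normal-form}. For $D=\infty$ and $d\ge2$, it extends the exponent in
\cite[Theorem~3.4]{sa} from one update to all updates.
\item We deduce that the $O(k^{-1})$ bias correction of \cite{sa} has no general extension to
hidden remainders. Each rule fails on some fixed instance, even with $o(k)$ simulator calls.
\end{enumerate}

\section{Observation model}

Norms are Euclidean norms or the induced operator norms, and all maps are measurable. Fix
$a\in(1/2,1)$, $c_\alpha>0$, and $k_0\ge1$, and put $\alpha_k=c_\alpha(k+k_0)^{-a}$. The state
is $(x_k,y_k)\in\R^d\times\R^{d_y}$. At time $k$ the system produces
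\begin{equation}\label{eq:model}
  F_{k+1}=h(x_k,y_k)+\xi_{k+1},\qquad
  G_{k+1}=g(x_k,y_k)+\zeta_{k+1},\qquad
  x_{k+1}=x_k+\alpha_kF_{k+1}.
\end{equation}
A \emph{slow rule} chooses each $y_k$, $k\ge1$, as a function of
$x_0,y_0,F_1,G_1,\dots,F_k,G_k$ and an independent random seed. Seeing the $F_k$ is the same as
seeing the fast trajectory. The update \eqref{eq:intro-slow} is the rule
$y_{k+1}=y_k+\beta_kG_{k+1}$.

An \emph{instance} consists of $h$, $g$, a deterministic initial state, and the conditional
laws of the noise given the past. We write $\F_k$ for the history up to time $k$, including the
seed. The conditions below are required under every slow rule. They involve constants
$0<\mu\le1\le L$.

\begin{assumption}[Stability and noise]\label{ass:stability}
There are an $L$-Lipschitz map $\lambda:\R^{d_y}\to\R^d$ and a point $y^*$ with the following
properties. Write $X=x-\lambda(y)$, $Y=y-y^*$, and $\bar g(y)=g(\lambda(y),y)$. For all $x,y$,
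\begin{align}
  \ip{X}{h(x,y)}&\le-\mu\norm X^2, & \norm{h(x,y)}&\le L\norm X,\label{eq:h}\\
  \ip{Y}{\bar g(y)}&\le-\mu\norm Y^2, & \norm{\bar g(y)}&\le L\norm Y,\label{eq:gbar}
\end{align}
and
\begin{equation}\label{eq:growth}
  \norm{g(x,y)-\bar g(y)}\le L\big(\norm X+\norm X^2\big).
\end{equation}
Given $\F_k$, the vectors $\xi_{k+1}$ and $\zeta_{k+1}$ have mean zero, and
\[
  \E[\norm{\xi_{k+1}}^4\mid\F_k]\le L^4,\qquad \E[\norm{\zeta_{k+1}}^2\mid\F_k]\le L^2.
\]
Finally, $\norm{x_0-\lambda(y_0)}\le L$ and $\norm{y_0-y^*}\le L$.
\end{assumption}

\begin{assumption}[Regularity of order $1+\rho$]\label{ass:regularity}
If $\rho\in(0,1]$, there is a matrix $J$ with $\norm J\le L$ such that, for all $x,y$,
\begin{equation}\label{eq:regularity}
  \norm{g(x,y)-\bar g(y)+Jh(x,y)}\le L\big(\norm X^{1+\rho}+\norm Y^{1+\rho}\big).
\end{equation}
If $\rho=0$, nothing is assumed.
\end{assumption}

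In \eqref{eq:normal-form} one takes $J=HA^{-1}$. The combination $g+Jh$ is computed by the
algorithms of \cite{sa2}. Here $J$ is unknown and enters only the analysis.

\begin{assumption}[Effective dimension $D$]\label{ass:dimension}
If $D\in[d,\infty)$, there are $d\times d$ matrices $S(y)$, with
$\norm v\le\norm{S(y)v}\le L\norm v$ for all $v$, such that
$\Gamma_k=S(y_k)\,\E[\xi_{k+1}\xi_{k+1}^\top\mid\F_k]\,S(y_k)^\top$ satisfies
\begin{equation}\label{eq:dimension}
  \sigma_{\min}(\Gamma_k)\ge\mu,\qquad
  \tr\Gamma_k\le D\,\sigma_{\min}(\Gamma_k)+L\norm{x_k-\lambda(y_k)}.
\end{equation}
Here $\sigma_{\min}$ is the smallest eigenvalue. If $D=\infty$, nothing is assumed.
\end{assumption}

Let $\mathcal C(\rho,D)$ be the class of instances satisfying the three assumptions. We call
$a,c_\alpha,k_0,\mu,L,\rho,D$ the \emph{class parameters}. A rule may depend on them, but not
on the instance. Set $q=\min\{1+\rho,1/a\}\in[1,2)$. The exponent \eqref{eq:theta} satisfies
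\begin{equation}\label{eq:identity}
  a\le aq\le\theta\le1,\qquad
  \frac{\theta-aq}{2q}=\frac{1-\theta}{D},
\end{equation}
where the last fraction is zero if $D=\infty$.

\section{Main results}

\begin{theorem}[Dimension-dependent upper bound]\label{thm:upper}
Let $\rho\in[0,1]$ and $D\in[d,\infty]$. There are $\nu>0$ and $C<\infty$, depending only on the
class parameters, such that the gated rule of Section~\ref{sec:rule} with parameter $\nu$
satisfies
\[
  \E\norm{y_k-y^*}^2\le Ck^{-\theta},\qquad k\ge1,
\]
on every instance in $\mathcal C(\rho,D)$.
\end{theorem}

Appendix~\ref{app:upper} contains the proof. For $\rho=0$ and finite $D$ the exponent is
$(2+aD)/(2+D)>a$, so the improvement does not depend on any local linearity.

The lower bound allows the rule some extra access. A \emph{simulator call} at a point $(x,y)$
of the rule's choice returns $h(x,y)$, and returns $g(x,y)$ plus a fresh copy of the slow noise.
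Call $(d,D)$ \emph{admissible} if $d=D=1$ or $2\le d\le D\le\infty$. Put
$L_0=\max\{8,\sqrt{D+1}\}$ for finite $D$, and $L_0=8$ otherwise.

\begin{theorem}[Matching lower bound for every rule]\label{thm:lower}
Let $\rho\in[0,1]$, let $(d,D)$ be admissible, and let $L\ge L_0$. There are a constant $c>0$ and
a family $\mathcal H\subset\mathcal C(\rho,D)$ of normal-form instances, with $A=I$, $B=I$,
$H=0$ and i.i.d.\ Gaussian slow noise, for which the following holds. Let $(Q_k)$ be any
nonnegative deterministic sequence. Every slow rule that makes at most $Q_k$ simulator calls
before choosing $y_k$ satisfies
\begin{equation}\label{eq:lower}
  \sup_{\mathcal H}\E\norm{y_k-y^*}^2\ge\frac{c}{k^\theta+Q_k},\qquad k\ge1.
\end{equation}
Moreover, for each such rule there is one instance in $\mathcal H$ on which
\begin{equation}\label{eq:individual}
  \limsup_{k\to\infty}\,(k^\theta+Q_k)\,\E\norm{y_k-y^*}^2\ge c.
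\end{equation}
The remainders $R$ in $\mathcal H$ are globally Lipschitz, and are $C^{1,\rho}$ when $\rho>0$.
If $D=d$, the fast noise is i.i.d.\ standard Gaussian.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Taking $Q_k=0$ gives the minimax rate.

\begin{corollary}[Information-theoretic phase transition]\label{cor:phase}
For admissible $(d,D)$ and $L\ge L_0$,
\[
  \inf_{\text{slow rules}}\ \sup_{\mathcal C(\rho,D)}\E\norm{y_k-y^*}^2=\Theta(k^{-\theta}).
\]
A slow rule with error $O(k^{-1})$ on every instance exists if and only if $a(1+\rho)\ge1$. The
necessity of this condition persists if the constant may depend on the instance and $o(k)$
simulator calls are allowed.
\end{corollary}

\begin{remark}[Relation to bias tracking]
There is no conflict with \cite[Theorem~3.7]{sa}. The tracker there reads $R(x_k)$, so it is not
a slow rule in our sense. Theorem~\ref{thm:lower} shows that this information cannot be replaced
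by the noisy drifts, even in the scalar Gaussian normal form with $A$, $B$, and $H$ known. For
$d\ge2$, the instances with $D=\infty$ satisfy the drift and noise hypotheses of
\cite[Theorem~3.1]{sa}. Under those hypotheses alone, the standard update already has the best
exponent of any slow rule. Some condition such as Assumption~\ref{ass:dimension} is thus needed
for an improvement.
\end{remark}

\subsection{Online gating of the slow update}\label{sec:rule}

Put $\beta=\mu/L^2$ and $\delta=\mu\beta/32$, and let $\nu\in(0,\delta]$. Time is divided into
consecutive blocks. The first starts at time $1$, with $y_1=y_0$. For the block that starts at
time $n$, define
\begin{equation}\label{eq:tuning}
  \ell=\lceil\delta n\rceil,\quad M=\lceil\nu n^\theta\rceil,\quad
  m_i=n^{aq}+i,\quad r_i=m_i^{-1/(2q)},\quad \gamma_i=\frac4\mu\,r_i\,m_i^{-1/2}.
\end{equation}
The block consists of the times $n\le k<n+2\ell$, and $y_k=y_n$ at all of them.
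\begin{enumerate}[leftmargin=*]
\item \emph{Wait.} Let the fast recursion run for $\ell$ steps. Set $z_0=x_{n+\ell}$ and $i=0$.
\item \emph{Gate.} For $k=n+\ell,\dots,n+2\ell-1$, accept time $k$ if $i<M$ and
$\norm{x_k-z_i}\le r_i$. On acceptance, move the center to
\begin{equation}\label{eq:center}
  z_{i+1}=z_i+\gamma_iF_{k+1}
\end{equation}
and increase $i$ by one.
\item \emph{Update.} With $\Pi_n$ the projection onto the closed ball of radius $n$ around
$y_0$, set
\begin{equation}\label{eq:update}
  y_{n+2\ell}=\Pi_n\Big(y_n+\frac\beta M\sum_{k\text{ accepted}}G_{k+1}\Big).
\end{equation}
\end{enumerate}
If $D=\infty$, the second step simply accepts its first $M\le\ell$ times.

\begin{remark}[What the rule uses]
The rule stores $y_0$, the current slow iterate, the center, and one running sum. It takes no
samples beyond \eqref{eq:model}, and the index $k$ in Theorem~\ref{thm:upper} counts all steps,
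including waiting and rejected ones. The sum in \eqref{eq:update} is divided by the quota $M$
even when fewer samples are accepted. A block with few samples therefore makes a short step
and does not amplify the noise.
\end{remark}

\section{Transfer to standard TTSA models}

The next two propositions relate our assumptions to those in the literature. Both are proved in
Appendix~\ref{app:verification}. In each, $\mu$ and $L$ are determined by the constants in the
hypotheses.

\begin{proposition}[Verification of the drift conditions]\label{prop:drift}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The normal form \eqref{eq:normal-form} satisfies \eqref{eq:h}--\eqref{eq:regularity} if
$\norm{I-tA}<1$ and $\norm{I-t'B}<1$ for some $t,t'>0$.
\item Let $h=f_1-x$ and $g=f_2-y$, with $f_1,f_2$ Lipschitz. Suppose that $f_1(\cdot,y)$ is a
contraction uniformly in $y$, with fixed point $\lambda(y)$, and that
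$y\mapsto f_2(\lambda(y),y)$ is a contraction. Then $\lambda$ is Lipschitz and
\eqref{eq:h}--\eqref{eq:growth} hold.
\item Condition \eqref{eq:regularity} holds if, for some matrices $A,B,H$ with $A$ invertible,
\[
  \norm{h(x,y)+AX}+\norm{g(x,y)+BY-HX}\le L_1\big(\norm X^{1+\rho}+\norm Y^{1+\rho}\big).
\]
\end{enumerate}
\end{proposition}

These cover the drift hypotheses of the normal form in \cite{sa}, the contractive setting of
\cite{chandak}, and the nested local linearity of \cite{han}, respectively. Our noise moments are
those of \cite{sa}. They are stronger than those of \cite{chandak}, where only second moments
are needed and these may grow with the state.

\begin{proposition}[Verification of the effective dimension]\label{prop:noise}
Suppose the eigenvalues of $\E[\xi_{k+1}\xi_{k+1}^\top\mid\F_k]$ lie in
$[\sigma_-,\sigma_+]\subset(0,\infty)$. Then Assumption~\ref{ass:dimension} holds with
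$D=1+(d-1)\sigma_+/\sigma_-$. It holds with $D=d$ if this covariance equals $\Sigma(x_k,y_k)$,
where $\Sigma$ obeys the same eigenvalue bounds and is Lipschitz in $x$, uniformly in $y$.
\end{proposition}

\section{Proof ideas}

We describe one block, in which the slow variable has a fixed value $y$. Let $N\le M$ be the
number of accepted samples. Complete arguments follow in the appendices.

\paragraph{The center follows the fast equilibrium.}
An accepted sample evaluates $h$ within distance $r_i$ of $z_i$. So \eqref{eq:center} is a
stochastic approximation of $\lambda(y)$ with slightly misplaced queries, and
$z_i-\lambda(y)$ has size $r_i$. The nonlinear bias of the accepted samples then adds up to at
most a constant times $\sum_{i<M}r_i^{1+\rho}=O(\sqrt M)$, which is the size of their noise.

\paragraph{Abel cancellation along accepted times.}
By Assumption~\ref{ass:regularity}, the linear part of the bias is $-J$ times the sum of the
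accepted values of $h$. Up to a martingale, that sum is $\sum_i(z_{i+1}-z_i)/\gamma_i$.
Summation by parts bounds it by the order of $r_M/\gamma_M$, which is again $\sqrt M$.

\paragraph{The gate is visited often enough.}
We apply an increasing radial function to the rescaled difference $x_k-z_i$. At rejected times
its second-order term is negative, by the trace condition \eqref{eq:dimension}. At an accepted
time it can rise by about $n^{1-\theta}$ times the average decrease at a rejected one. The
function is nonnegative and starts at zero, so a fraction of order $n^{\theta-1}$ of the times
must be accepted. We get $\PP(N=M)\ge1/2$, which suffices for the slow error to contract by a
constant factor per block.

\paragraph{Why the lower bound matches.}
We choose a fast noise for which $\norm{x_k}^2$ is exactly a multiple of a chi-square variable
with $D$ degrees of freedom, also for noninteger $D$. This bounds the number of visits to a
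small ball. The slow drift has one bump of unknown sign at each dyadic scale. At every time,
one of these signs cannot yet be tested reliably and shifts $y^*$ by order $k^{-\theta/2}$.

\section{Conclusion and Discussion}

When the fast recursion is given and the nonlinear remainder is hidden, the boundary
$a(1+\rho)=1$ found in \cite{sa} is the boundary for every slow rule. Below it the optimal
exponent is \eqref{eq:theta}. This is a weighted mean of $1$ and $a(1+\rho)$, with weights
$2(1+\rho)$ and $D$, so the gain from changing the slow update is largest in low dimension.

Several questions remain. The gated rule is tuned with the class parameters, and we have not
studied adaptation to unknown $\rho$ or $D$. Our constants are not optimized, and the value of
$\nu$ given by the proof is very small. The lower bound does not cover a scalar fast variable
with degenerate noise, that is, $(d,D)=(1,\infty)$. Markovian noise is also not treated.

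\begin{thebibliography}{99}

\bibitem{borkar1997} V.~S. Borkar. Stochastic approximation with two time scales.
\emph{Systems \& Control Letters}, 29, 1997.

\bibitem{konda2004} V.~R. Konda and J.~N. Tsitsiklis. Convergence rate of linear two-time-scale
stochastic approximation. \emph{Annals of Applied Probability}, 14, 2004.

\bibitem{chandak} S.~Chandak. $O(1/k)$ finite-time bound for non-linear two-time-scale
stochastic approximation. arXiv:2504.19375.

\bibitem{doan2023} T.~T. Doan. Nonlinear two-time-scale stochastic approximation: Convergence
and finite-time performance. \emph{IEEE Transactions on Automatic Control}, 68, 2023.

\bibitem{han} Y.~Han, X.~Li, and Z.~Zhang. Finite-time decoupled convergence in nonlinear
two-time-scale stochastic approximation. arXiv:2401.03893, version of April 2026.

\bibitem{sa} D.~Sarkar and V.~Aggarwal. Nonlinear two-time-scale stochastic approximation: A
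sharp phase transition and how to beat it. arXiv:2606.14488.

\bibitem{lamouri} D.~R. Lamouri, D.~Baudry, and N.~Gast. The bias of nonlinear two-time-scale
stochastic approximation under constant step-sizes. arXiv:2609.20409.

\bibitem{madhu} A.~Ch. Madhusudanarao and R.~Singh. Stationary bias and extrapolation in
nonlinear two-timescale stochastic approximation. arXiv:2610.10246.

\bibitem{sa2} D.~Sarkar and V.~Aggarwal. Non-expansive two-time-scale stochastic approximation:
A fixed-schedule one-quarter barrier and bias-corrected acceleration. arXiv:2607.13414.

\bibitem{doan2024} T.~T. Doan. Fast nonlinear two-time-scale stochastic approximation:
Achieving $O(1/k)$ finite-sample complexity. arXiv:2401.12764.

\bibitem{stone} C.~J. Stone. Optimal rates of convergence for nonparametric estimators.
\emph{Annals of Statistics}, 8, 1980.

\bibitem{gaiffas} S.~Ga\"iffas. Convergence rates for pointwise curve estimation with a
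degenerate design. arXiv:math/0410354.

\bibitem{hardle} W.~H\"ardle and R.~Nixdorf. Nonparametric sequential estimation of zeros and
extrema of regression functions. \emph{IEEE Transactions on Information Theory}, 33, 1987.

\bibitem{nazin} A.~V. Nazin, B.~T. Polyak, and A.~B. Tsybakov. Passive stochastic
approximation. \emph{Automation and Remote Control}, 50(11):1563--1569, 1989.

\bibitem{ky} V.~Krishnamurthy and G.~Yin. Langevin dynamics for adaptive inverse reinforcement
learning of stochastic gradient algorithms. arXiv:2006.11674.

\bibitem{meyers} N.~Meyers and J.~Serrin. The exterior Dirichlet problem for second order
elliptic partial differential equations. \emph{Journal of Mathematics and Mechanics}, 9, 1960.

\bibitem{georgiou} N.~Georgiou, M.~V. Menshikov, A.~Mijatovi\'c, and A.~R. Wade. Anomalous
recurrence properties of many-dimensional zero-drift random walks. \emph{Advances in Applied
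Probability}, 48(A), 2016.

\bibitem{friedlander} M.~P. Friedlander and M.~Schmidt. Hybrid deterministic-stochastic methods
for data fitting. \emph{SIAM Journal on Scientific Computing}, 34, 2012.

\bibitem{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer,
2009.

\bibitem{antos} A.~Antos, L.~Gy\"orfi, and M.~Kohler. Lower bounds on the rate of convergence of
nonparametric regression estimates. \emph{Journal of Statistical Planning and Inference}, 83,
2000.

\end{thebibliography}

\appendix

\section{One-step estimates}\label{app:one-step}

\begin{lemma}[Drift from a misplaced query]\label{lem:drift}
Let $X,Z,b\in\R^d$ satisfy $\ip Xb\le-\mu\norm X^2$, $\norm b\le L\norm X$, and
$\norm{X-Z}\le r$. Put $K_0=(2+4L^2/\mu^2)^{1/2}$. For $0\le\gamma\le\mu/(2L^2)$,
\[
  \norm{Z+\gamma b}^2\le\Big(1-\frac{\mu\gamma}2\Big)\norm Z^2+\frac{\mu\gamma}2K_0^2r^2.
\]
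\end{lemma}

\begin{proof}
We have
\[
  2\ip Zb\le-2\mu\norm X^2+2Lr\norm X\le-\tfrac32\mu\norm X^2+2L^2r^2/\mu,
  \qquad \gamma\norm b^2\le\tfrac12\mu\norm X^2.
\]
Hence $\norm{Z+\gamma b}^2\le\norm Z^2-\mu\gamma\norm X^2+2\gamma L^2r^2/\mu$. Now use
$\norm X^2\ge\frac12\norm Z^2-r^2$.
\end{proof}

\begin{lemma}[Adding centered noise]\label{lem:noise}
Let $\eta\in(0,1]$ and $K_1\ge0$, and let $U,\bar U\in\R^d$ satisfy
$\norm{\bar U}^2\le(1-\eta)\norm U^2+\eta K_1^2$. Let $V$ be a centered random vector with
$\E\norm V^4\le K_2^2\eta^2$, and put $\Psi(u)=(\norm u-K_1)_+^2$. Then, with $C$ depending only
on $K_1$ and $K_2$,
\begin{align}
  \E\norm{\bar U+V}^4&\le(1-\eta/2)\norm U^4+C\eta,\label{eq:fourth}\\
  \E\Psi(\bar U+V)&\le(1-\eta)\Psi(U)+\E\norm V^2.\label{eq:psi}
\end{align}
\end{lemma}

\begin{proof}
Expanding the fourth power gives
$\norm{u+v}^4\le\norm u^4+4\norm u^2\ip uv+8\norm u^2\norm v^2+3\norm v^4$. By convexity,
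$\norm{\bar U}^4\le(1-\eta)\norm U^4+\eta K_1^4$. Therefore
\[
  \E\norm{\bar U+V}^4\le(1-\eta)\norm U^4+\eta K_1^4+8K_2\eta(\norm U^2+K_1^2)+3K_2^2\eta,
\]
and \eqref{eq:fourth} follows from $8K_2\norm U^2\le\frac12\norm U^4+32K_2^2$.

The function $\Psi$ is the squared distance to the ball of radius $K_1$. If $P$ is the
projection of $\bar U$ onto that ball, then
$\E\Psi(\bar U+V)\le\E\norm{\bar U-P+V}^2=\Psi(\bar U)+\E\norm V^2$. The map
$t\mapsto(\sqrt t-K_1)_+^2$ is convex, is nondecreasing, and vanishes at $K_1^2$. Hence
$\Psi(\bar U)\le(1-\eta)\Psi(U)$.
\end{proof}

For the next lemma let $D<\infty$, $D'\in[1,D+1]$, $\epsilon\in(0,1]$, and $\Lambda,T\ge1$.
Define
\begin{equation}\label{eq:barrier}
  \chi(w)=\min_{u\ge\epsilon}\frac{\norm w^2+u^2}{2u},\qquad
  \phi(t)=\int_{\epsilon/2}^tu^{1-D'}e^{-\Lambda u}\,du,\qquad
  \Phi(w)=\phi(\chi(w)).
\end{equation}
The minimum is attained at $u=\max\{\norm w,\epsilon\}$. So $\chi$ is $1$-Lipschitz,
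$\chi\ge\chi(0)=\epsilon/2$, and $\chi(w)=\norm w$ for $\norm w\ge\epsilon$. In particular,
$\Phi$ is bounded and nonnegative, and $\Phi(0)=0$.

\begin{lemma}[Radial barrier]\label{lem:barrier}
For all $w,v\in\R^d$,
\begin{equation}\label{eq:crude}
  \Phi(w+v)-\Phi(w)\le\phi'(\chi(w))\,\frac{2\ip wv+\norm v^2}{2\max\{\norm w,\epsilon\}}.
\end{equation}
If $t=\norm w\in[2\epsilon,T]$ and $v_\parallel=\ip wv/t$, then, for all $v$,
\begin{equation}\label{eq:fine}
  \Phi(w+v)-\Phi(w)\le\phi'(t)\Big(v_\parallel+\frac{\norm v^2-D'v_\parallel^2}{2t}
  -\frac\Lambda2v_\parallel^2+C_\Lambda\frac{\norm v^3}{t^2}\Big),
\end{equation}
where $C_\Lambda$ depends only on $\Lambda$, $T$, and $D$.
\end{lemma}

\begin{proof}
The derivatives of each of $t^{1-D'}$ and $e^{-\Lambda t}$ alternate in sign. By Leibniz's rule,
$\phi'>0$, $\phi''\le0$, $\phi'''\ge0$, and $\phi''''\le0$ on $(0,\infty)$. Put
$\Delta=\chi(w+v)-\chi(w)$. Concavity gives $\Phi(w+v)-\Phi(w)\le\phi'(\chi(w))\Delta$. Taking
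$u=\max\{\norm w,\epsilon\}$ in the definition of $\chi(w+v)$ proves \eqref{eq:crude}.

Now let $t\in[2\epsilon,T]$. With an absolute constant $C$,
\begin{equation}\label{eq:norm-taylor}
  |\Delta|\le\norm v,\qquad
  |\Delta-v_\parallel|\le C\frac{\norm v^2}t,\qquad
  \Big|\Delta-v_\parallel-\frac{\norm v^2-v_\parallel^2}{2t}\Big|\le C\frac{\norm v^3}{t^2}.
\end{equation}
Indeed, if $\norm v\le t/2$, then $\chi$ is the Euclidean norm on the segment from $w$ to $w+v$,
and these are its Taylor estimates. If $\norm v>t/2$, the last two bounds follow from the
first. From \eqref{eq:norm-taylor} we also get $|\Delta^2-v_\parallel^2|\le C\norm v^3/t$.

Since $\phi''''\le0$,
\[
  \phi(t+\Delta)-\phi(t)\le\phi'(t)\Delta+\tfrac12\phi''(t)\Delta^2+\tfrac16\phi'''(t)\Delta^3.
\]
Here $\phi''(t)=-\big((D'-1)/t+\Lambda\big)\phi'(t)$. For $t\le T$ we have
$|\phi''(t)|\le C_\Lambda\phi'(t)/t$ and $\phi'''(t)\le C_\Lambda\phi'(t)/t^2$. Substituting the
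estimates for $\Delta$ and $\Delta^2$ gives \eqref{eq:fine}.
\end{proof}

\section{Proof of the upper bound}\label{app:upper}

Four lemmas describe a single block. The theorem then follows by chaining the blocks.

Fix a block that starts at time $n$. Write $y=y_n$ and $Y=y-y^*$, and put
$X_k=x_k-\lambda(y)$ for $n\le k\le n+2\ell$. In
Lemmas~\ref{lem:fast}--\ref{lem:occupation}, probabilities, expectations, and $L^j$ norms are
conditional on $\F_n$, and we work on the event
\[
  \mathcal A_n=\{\norm{x_n-\lambda(y_n)}\le n^3\}\in\F_n.
\]
Constants $c,C$ depend only on the class parameters. In particular, they do not depend on
$\nu$, $n$, or $y$. A constant that may also depend on $\nu$ is written $C_\nu$. The lemmas hold
for all $n$ above a threshold that depends only on the class parameters and $\nu$.

Put $\alpha=n^{-a}=r_0^2$. From \eqref{eq:identity} and \eqref{eq:tuning},
\begin{equation}\label{eq:scales}
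  c\alpha\le\alpha_k\le C\alpha\quad(n\le k\le n+2\ell),\qquad
  \frac1{m_i}\le\frac{\mu\gamma_i}4\le\alpha,\qquad
  i+1\le m_i\le3n^\theta\quad(i\le M).
\end{equation}
In particular, $\alpha_k$ and $\gamma_i$ are at most $\mu/(2L^2)$ for large $n$.

Let $\tau_0<\dots<\tau_{N-1}$ be the accepted times, and put $\tau_i=n+2\ell$ for $i\ge N$.
Acceptance at time $k$ is decided by $\F_k$. So the $\tau_i$ are stopping times, and
$\{i<N\}\in\F_{\tau_i}$. On $\{i<N\}$, the vectors $\xi_{\tau_i+1}$ and $\zeta_{\tau_i+1}$ are
centered given $\F_{\tau_i}$, obey the moment bounds of Assumption~\ref{ass:stability}, and are
$\F_{\tau_{i+1}}$-measurable. Orthogonality of martingale differences gives
\begin{equation}\label{eq:martingales}
  \Big\|\sum_{i<N}\xi_{\tau_i+1}\Big\|_{L^2}\le L\sqrt M,\qquad
  \Big\|\sum_{i<N}\zeta_{\tau_i+1}\Big\|_{L^2}\le L\sqrt M.
\end{equation}

\begin{lemma}[Fast moments]\label{lem:fast}
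For $n+\ell\le k\le n+2\ell$, we have $\norm{X_k}_{L^4}\le Cr_0$.
\end{lemma}

\begin{proof}
For $k$ in the block, Lemma~\ref{lem:drift} with $r=0$ gives
$\norm{X_k+\alpha_kh(x_k,y)}^2\le(1-\mu\alpha_k/2)\norm{X_k}^2$. Apply \eqref{eq:fourth}
conditionally on $\F_k$, with $U=X_k/r_0$, $V=\alpha_k\xi_{k+1}/r_0$, and $\eta=\mu\alpha_k/2$.
The numbers $u_k=\E\norm{X_k/r_0}^4$ then satisfy
$u_{k+1}\le(1-\mu\alpha_k/4)u_k+C\alpha_k$. On $\mathcal A_n$ we have $u_n\le n^{14}$. Hence
$u_k\le C+n^{14}\exp(-cn^{1-a})\le C$ for $k\ge n+\ell$.
\end{proof}

\begin{lemma}[Tracking by the center]\label{lem:center}
Let $D<\infty$, and put $Z_i=z_i-\lambda(y)$ for $i\le N$. Then
\begin{gather}
  \norm{Z_i\one_{\{i\le N\}}}_{L^4}\le Cr_i,\qquad
  \norm{X_{\tau_i}\one_{\{i<N\}}}_{L^4}\le Cr_i,\label{eq:center-moment}\\
  \norm{Z_N/\gamma_N}_{L^2}\le Cn^{\theta/2}.\label{eq:center-stopped}
\end{gather}
Moreover, there is $K\ge1$, depending only on the class parameters, such that
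\begin{equation}\label{eq:center-max}
  \PP\Big(\max_{i\le N}\norm{Z_i}>Kr_0\Big)\le\frac18.
\end{equation}
\end{lemma}

\begin{proof}
Put $U_i=Z_i/r_i$ and $\eta_i=\mu\gamma_i/4\ge1/m_i$. Since $Z_0=X_{n+\ell}$,
Lemma~\ref{lem:fast} gives $\E\norm{U_0}^4\le C$. On $\{i<N\}$ we have $U_{i+1}=\bar U_i+V_i$,
where
\[
  \bar U_i=\frac{Z_i+\gamma_ih(x_{\tau_i},y)}{r_{i+1}},\qquad
  V_i=\frac{\gamma_i}{r_{i+1}}\,\xi_{\tau_i+1}.
\]
The gate ensures $\norm{X_{\tau_i}-Z_i}\le r_i$. Also
$(r_i/r_{i+1})^2\le1+1/m_i\le1+\eta_i\le2$. By Lemma~\ref{lem:drift},
\[
  \norm{\bar U_i}^2\le(1+\eta_i)\big[(1-2\eta_i)\norm{U_i}^2+2\eta_iK_0^2\big]
  \le(1-\eta_i)\norm{U_i}^2+\eta_i(2K_0)^2.
\]
Furthermore, $\E[\norm{V_i}^4\mid\F_{\tau_i}]\le Cm_i^{-2}\le C\eta_i^2$. So
Lemma~\ref{lem:noise} applies conditionally on $\F_{\tau_i}$, with $K_1=2K_0$.

\paragraph{Fourth moment.}
By \eqref{eq:fourth},
\[
  \E\big[\norm{U_{i+1}}^4\one_{\{i+1\le N\}}\big]
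  \le(1-\eta_i/2)\,\E\big[\norm{U_i}^4\one_{\{i\le N\}}\big]+C\eta_i.
\]
By induction these expectations are bounded by a constant. This is the first bound in
\eqref{eq:center-moment}. The second follows from $\norm{X_{\tau_i}}\le\norm{Z_i}+r_i$.

\paragraph{Stopped value.}
By \eqref{eq:psi}, on $\{i<N\}$,
\begin{equation}\label{eq:psi-recursion}
  \E[\Psi(U_{i+1})\mid\F_{\tau_i}]\le\Big(1-\frac1{m_i}\Big)\Psi(U_i)+\frac{C_0}{m_i}
\end{equation}
for a constant $C_0$. Multiplying by $m_{i+1}=m_i+1$ shows that
$m_i\Psi(U_i)$ has conditional increment at most $2C_0$ on $\{i<N\}$. Summing over $i<M$,
\[
  \E[m_N\Psi(U_N)]\le m_0\E\Psi(U_0)+2C_0M\le Cn^\theta.
\]
Now $\norm{Z_N/\gamma_N}^2=(\mu/4)^2m_N\norm{U_N}^2$ and $\norm u^2\le2\Psi(u)+2K_1^2$. Together
with $m_N\le3n^\theta$, this proves \eqref{eq:center-stopped}.

\paragraph{Maximum.}
By \eqref{eq:psi-recursion} and $r_{i+1}\le r_i$, the process
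$r_i^2\Psi(U_i)+C_0\sum_{j\ge i}r_j^2/m_j$, stopped at $N$, is a nonnegative supermartingale.
Its initial mean is at most $Cr_0^2$, because
\[
  \sum_{j\ge0}m_j^{-1-1/q}\le m_0^{-1-1/q}+qm_0^{-1/q}\le3r_0^2.
\]
If $K>K_1$ and $\norm{Z_i}>Kr_0$, then
$r_i^2\Psi(U_i)=(\norm{Z_i}-K_1r_i)_+^2>(K-K_1)^2r_0^2$. The maximal inequality bounds the
probability in \eqref{eq:center-max} by $C/(K-K_1)^2$. Choose $K$ large.
\end{proof}

\begin{lemma}[Abel bound for the accepted samples]\label{lem:error}
For every $D\in[d,\infty]$, the error
$\mathcal E=\frac1M\sum_{i<N}\big(G_{\tau_i+1}-\bar g(y)\big)$ satisfies
\[
  \norm{\mathcal E}_{L^2}\le C_\nu n^{-\theta/2}+\frac\mu8\norm Y.
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:two-inputs}
  \norm{X_{\tau_i}\one_{\{i<N\}}}_{L^4}\le Cr_i,\qquad
  \Big\|\sum_{i<N}F_{\tau_i+1}\Big\|_{L^2}\le Cn^{\theta/2}.
\end{equation}
Let $D<\infty$. The first bound is \eqref{eq:center-moment}. By \eqref{eq:center} and summation
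by parts,
\[
  \sum_{i<N}F_{\tau_i+1}=\sum_{i<N}\frac{Z_{i+1}-Z_i}{\gamma_i}
  =\frac{Z_N}{\gamma_N}-\frac{Z_0}{\gamma_0}
  -\sum_{i=1}^M\Big(\frac1{\gamma_i}-\frac1{\gamma_{i-1}}\Big)Z_i\one_{\{i\le N\}}.
\]
By Lemma~\ref{lem:center}, both boundary terms have $L^2$ norm at most $Cn^{\theta/2}$. The gain
$\gamma_i$ is a constant times $m_i^{-1/2-1/(2q)}$, and $1/2+1/(2q)\le1$. Therefore
$0\le\gamma_i^{-1}-\gamma_{i-1}^{-1}\le(\gamma_im_i)^{-1}$. The last sum thus has $L^2$ norm at
most $C\sum_{i=1}^M r_i/(\gamma_im_i)\le C\sum_{i=1}^Mm_i^{-1/2}\le C\sqrt M$. This proves
\eqref{eq:two-inputs} for finite $D$.

If $D=\infty$, then $\theta=aq$, so $m_i\le3m_0$ and $r_0\le Cr_i$ for $i\le M$. The first bound
follows from Lemma~\ref{lem:fast}. The accepted times are consecutive,
$F_{k+1}=(X_{k+1}-X_k)/\alpha_k$, and $1/\alpha_k$ increases. Summation by parts and
Lemma~\ref{lem:fast} bound the second norm by $Cr_0/\alpha_{n+2\ell}\le Cn^{a/2}\le Cn^{\theta/2}$.

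Put $\mathcal B=\frac1M\sum_{i<N}\big(g(x_{\tau_i},y)-\bar g(y)\big)$. By
\eqref{eq:martingales}, $\norm{\mathcal E-\mathcal B}_{L^2}\le C_\nu n^{-\theta/2}$. From
\eqref{eq:growth}, \eqref{eq:two-inputs}, and $r_i\le(i+1)^{-1/(2q)}\le1$,
\begin{equation}\label{eq:B-first}
  \norm{\mathcal B}_{L^2}\le\frac CM\sum_{i<M}r_i\le CM^{-1/(2q)}.
\end{equation}
If $\rho=0$, then $q=1$ and the proof is complete.

Let $\rho>0$. By \eqref{eq:martingales} and \eqref{eq:two-inputs},
$\norm{\sum_{i<N}h(x_{\tau_i},y)}_{L^2}\le Cn^{\theta/2}$. Since $2+2\rho\le4$ and
$q\le1+\rho$, the $L^2$ norm of $\norm{X_{\tau_i}}^{1+\rho}\one_{\{i<N\}}$ is at most
$Cr_i^{1+\rho}\le Cr_i^q=Cm_i^{-1/2}$. Summing \eqref{eq:regularity} over the accepted times
gives
\begin{equation}\label{eq:B-second}
  \norm{\mathcal B}_{L^2}\le C_\nu n^{-\theta/2}+L\norm Y^{1+\rho}.
\end{equation}
Combine \eqref{eq:B-first} and \eqref{eq:B-second} using
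$\min\{u,v^{1+\rho}\}\le u^{\rho/(1+\rho)}v$:
\[
  \norm{\mathcal B}_{L^2}\le C_\nu n^{-\theta/2}+CM^{-\rho/(2q(1+\rho))}\norm Y.
\]
The coefficient of $\norm Y$ is at most $\mu/8$ for large $n$.
\end{proof}

\begin{lemma}[Occupation of the gate]\label{lem:occupation}
There is $\nu\in(0,\delta]$, depending only on the class parameters, for which
$\PP(N=M)\ge1/2$.
\end{lemma}

\begin{proof}
If $D=\infty$, then $N=M$ always. Let $D<\infty$.

\paragraph{Setup.}
By Lemma~\ref{lem:fast}, we may enlarge $K$ in \eqref{eq:center-max} so that also
\begin{equation}\label{eq:X-tight}
  \PP(\norm{X_k}>Kr_0)\le1/8,\qquad n+\ell\le k<n+2\ell.
\end{equation}
We use the barrier \eqref{eq:barrier} with
\[
  T=2LK,\qquad \epsilon=\tfrac14n^{-(1-\theta)/D},\qquad D'=D+\frac1{\log n},
\]
and with $\Lambda\ge1$ chosen below. Only the constants written $C_\Lambda$ depend on $\Lambda$.
By \eqref{eq:identity} and \eqref{eq:scales},
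\begin{equation}\label{eq:epsilon}
  \frac{r_M}{r_0}\ge\frac{n^{-(\theta-aq)/(2q)}}{\sqrt3}\ge2\epsilon,\qquad
  \epsilon^{-D'}\le Cn^{1-\theta},\qquad
  \frac{\sqrt\alpha}\epsilon=4n^{\theta/(2q)-a}\le4n^{1/2-a}.
\end{equation}

For $n+\ell\le k\le n+2\ell$, let $i(k)$ be the number of times accepted before $k$ in this
block, and let $I_k$ indicate that $k$ is accepted. Put
\[
  W_k=S(y)(x_k-z_{i(k)})/r_0.
\]
Then $W_{n+\ell}=0$. Let $\sigma$ be the first $k\ge n+\ell$ at which $i(k)=M$, or
$\norm{Z_{i(k)}}>Kr_0$, or $k=n+2\ell$. This is a stopping time.

Work on $\{k<\sigma\}$. Write $\E_k=\E[\,\cdot\mid\F_k]$, $t=\norm{W_k}$, and
\[
  v=W_{k+1}-W_k=\frac{\alpha_k-I_k\gamma_{i(k)}}{r_0}\,S(y)\big(h(x_k,y)+\xi_{k+1}\big).
\]
The scalar factor is $\F_k$-measurable and at most $C\sqrt\alpha$ in absolute value. Also
$\norm{X_k}\le(t+K)\sqrt\alpha$. Hence
\begin{equation}\label{eq:v-moments}
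  \norm{\E_kv}\le C\alpha(1+t),\qquad
  \E_k\norm v^j\le C\alpha^{j/2}(1+t)^j\quad(j=2,3).
\end{equation}
We bound $\mathcal D_k=\E_k[\Phi(W_{k+1})-\Phi(W_k)]$ in three cases.

\paragraph{Accepted times.}
Here $t\le L$ and $\phi'(\chi(W_k))\le(\epsilon/2)^{1-D'}$. By \eqref{eq:crude},
\eqref{eq:epsilon}, and \eqref{eq:v-moments},
\[
  \mathcal D_k\le C\alpha\epsilon^{-D'}\le C\alpha n^{1-\theta}.
\]

\paragraph{Rejected times with $t>T$.}
By \eqref{eq:crude} and \eqref{eq:v-moments}, $\mathcal D_k\le C\alpha\,t\phi'(t)$. Since
$\Lambda\ge1$, the function $t\phi'(t)=t^{1-D'}\cdot te^{-\Lambda t}$ is nonincreasing on
$[1,\infty)$. So there is a constant $C_1$, independent of $\Lambda$, with
\[
  \mathcal D_k\le C_1\alpha\phi'(T).
\]

\paragraph{Rejected times with $t\le T$.}
Since $i(k)<M$, rejection means $\norm{x_k-z_{i(k)}}>r_{i(k)}\ge r_M$. Thus $t\ge2\epsilon$, and
\eqref{eq:fine} applies. The conditional covariance of $v$ is $\hat\alpha\Gamma_k$, where
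$\hat\alpha=\alpha_k^2/\alpha\in[c\alpha,C\alpha]$. By \eqref{eq:dimension},
\eqref{eq:v-moments}, and $\norm{X_k}\le C\sqrt\alpha$,
\[
  \E_kv_\parallel^2\ge\hat\alpha\,\sigma_{\min}(\Gamma_k)\ge c\alpha,\qquad
  \E_k\norm v^2\le D\hat\alpha\,\sigma_{\min}(\Gamma_k)+C\alpha^{3/2}.
\]
It follows that $\E_k[\norm v^2-D'v_\parallel^2]\le-c\alpha/\log n+C\alpha^{3/2}$. Taking
expectations in \eqref{eq:fine} gives
\[
  \mathcal D_k\le\alpha\phi'(t)\Big[C_2-c_2\Lambda
  +\frac1t\Big(-\frac{c}{\log n}+C_\Lambda\frac{\sqrt\alpha}\epsilon\Big)\Big],
\]
with $C_2,c_2>0$ independent of $\Lambda$. Fix $\Lambda\ge1$ so that
$c_2\Lambda-C_2\ge4(C_1+1)$. By \eqref{eq:epsilon} and $a>1/2$, the inner parenthesis is
negative for large $n$. Since $\phi'$ decreases,
\[
  \mathcal D_k\le-4(C_1+1)\alpha\phi'(T).
\]

\paragraph{Summation.}
As $\phi'(T)\le1$, the three cases combine to give, on $\{k<\sigma\}$,
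\begin{equation}\label{eq:combined}
  \mathcal D_k\le\alpha\phi'(T)\big[C_1-4(C_1+1)\one_{\{\norm{W_k}\le T\}}\big]
  +C_3\alpha n^{1-\theta}I_k.
\end{equation}
Suppose that $\PP(N=M)<1/2$, and let $n+\ell\le k<n+2\ell$. If $N<M$,
$\max_{i\le N}\norm{Z_i}\le Kr_0$, and $\norm{X_k}\le Kr_0$, then $k<\sigma$ and
$\norm{W_k}\le T$. By \eqref{eq:center-max} and \eqref{eq:X-tight},
\[
  \PP(k<\sigma,\ \norm{W_k}\le T)\ge\tfrac12-\tfrac18-\tfrac18=\tfrac14.
\]
Multiply \eqref{eq:combined} by $\one_{\{k<\sigma\}}$, take expectations, and sum over these
$\ell$ values of $k$. Since $\Phi\ge0$, $\Phi(W_{n+\ell})=0$, and $\sum_kI_k\le M$,
\[
  0\le\E\Phi(W_\sigma)\le-\ell\alpha\phi'(T)+C_3\alpha n^{1-\theta}M.
\]
For large $n$ we have $M\le2\nu n^\theta$ and $\phi'(T)\ge T^{-D}e^{-\Lambda T}$. Since
$\ell\ge\delta n$, we obtain $\delta T^{-D}e^{-\Lambda T}\le2C_3\nu$. None of $T$, $\Lambda$,
$C_3$ depends on $\nu$. The choice
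$\nu=\delta\min\{1,T^{-D}e^{-\Lambda T}/(4C_3)\}$ therefore gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\nu$ from Lemma~\ref{lem:occupation}. From now on it is absorbed into the constants. Let
$n^+=n+2\ell$ and $\pi=N/M\in[0,1]$. For $n\ge L$ the ball in \eqref{eq:update} contains $y^*$,
so
\[
  \norm{y_{n^+}-y^*}\le\norm{Y+\beta\pi\bar g(y)}+\beta\norm{\mathcal E}.
\]
By \eqref{eq:gbar} and $\beta=\mu/L^2$,
\[
  \norm{Y+\beta\pi\bar g(y)}^2\le(1-2\mu\beta\pi+\beta^2\pi^2L^2)\norm Y^2
  \le(1-\mu\beta\pi)\norm Y^2.
\]
On $\mathcal A_n$, Lemma~\ref{lem:occupation} gives $\E[\pi\mid\F_n]\ge1/2$. So the conditional
$L^2$ norm of $Y+\beta\pi\bar g(y)$ is at most $(1-\mu\beta/4)\norm Y$. Adding the bound of
Lemma~\ref{lem:error} and using $\mu\beta/8=4\delta$, we get, for large $n$,
\begin{equation}\label{eq:block}
  \E\big[\norm{y_{n^+}-y^*}^2\mid\F_n\big]^{1/2}\le(1-4\delta)\norm{y_n-y^*}+Cn^{-\theta/2}
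  \qquad\text{on }\mathcal A_n.
\end{equation}

We now return to unconditional norms and treat $\mathcal A_n^c$. The projections ensure
$\norm{y_k-y_0}\le k$ for all $k$. Put $b_k=\norm{x_k-\lambda(y_k)}_{L^4}$. Since $\lambda$ is
$L$-Lipschitz,
\[
  b_{k+1}\le\varrho_kb_k+L\alpha_k+L(2k+1).
\]
By Lemma~\ref{lem:drift} we can take $\varrho_k=1$ when $\alpha_k\le\mu/(2L^2)$. For the finitely
many other $k$ we take $\varrho_k=1+L\alpha_k$. Thus $b_n\le Cn^2$, and Markov's inequality gives
$\PP(\mathcal A_n^c)\le Cn^{-4}$. As $\norm{y_{n^+}-y^*}\le n+L$, the event $\mathcal A_n^c$
contributes at most $C/n$ to the $L^2$ norm of $y_{n^+}-y^*$.

Let $s_n=n^{\theta/2}\norm{y_n-y^*}_{L^2}$. For large $n$ we have $n^+\le(1+4\delta)n$, and hence
$(n^+/n)^{\theta/2}\le1+2\delta$. By \eqref{eq:block} and the last paragraph,
\[
  s_{n^+}\le(1+2\delta)(1-4\delta)s_n+C\le(1-2\delta)s_n+C.
\]
The finitely many earlier blocks are covered by $\norm{y_n-y^*}\le n+L$. So $s_n\le C$ at the
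start of every block. Each $k\ge1$ lies in a block with $n\le k\le3n$ and $y_k=y_n$, which proves
the theorem.
\end{proof}

\section{Proof of the verification propositions}\label{app:verification}

\begin{proof}[Proof of Proposition~\ref{prop:drift}]
(a) Here $\lambda\equiv0$ and $\bar g(y)=-BY$. We have
$t\ip x{Ax}\ge(1-\norm{I-tA})\norm x^2$, and likewise for $B$. This gives \eqref{eq:h} and
\eqref{eq:gbar}. The inequality $\norm x^{1+\rho}\le\norm x+\norm x^2$ gives \eqref{eq:growth}.
With $J=HA^{-1}$ we have $g-\bar g+Jh=R(x)$, which gives \eqref{eq:regularity}.

(b) Let $\kappa<1$ bound both contraction factors, and let $L_1$ be a Lipschitz constant of $f_1$
and $f_2$. Then
$\norm{\lambda(y)-\lambda(y')}\le\kappa\norm{\lambda(y)-\lambda(y')}+L_1\norm{y-y'}$, so
$\lambda$ is Lipschitz. From $\norm{h(x,y)+X}\le\kappa\norm X$ we get
$\ip Xh\le-(1-\kappa)\norm X^2$ and $\norm h\le2\norm X$. The same argument applies to $\bar g$,
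with $y^*$ the fixed point of $y\mapsto f_2(\lambda(y),y)$. Finally,
$\norm{g(x,y)-\bar g(y)}\le L_1\norm X$.

(c) Setting $X=0$ gives $\norm{\bar g(y)+BY}\le L_1\norm Y^{1+\rho}$. With $J=HA^{-1}$,
\[
  g-\bar g+Jh=(g+BY-HX)-(\bar g+BY)+J(h+AX),
\]
and each term has the required size.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
For the first claim take $S=I$. Every eigenvalue of $\Gamma_k$ is at most
$(\sigma_+/\sigma_-)\sigma_{\min}(\Gamma_k)$, and one of them equals $\sigma_{\min}(\Gamma_k)$.
For the second take $S(y)=\sqrt{\sigma_+}\,\Sigma(\lambda(y),y)^{-1/2}$, whose singular values
lie in $[1,\sqrt{\sigma_+/\sigma_-}]$. Then $\sigma_{\min}(\Gamma_k)\ge\sigma_-$ and
$\norm{\Gamma_k-\sigma_+I}\le C\norm{x_k-\lambda(y_k)}$. Hence
$\tr\Gamma_k\le d\,\sigma_{\min}(\Gamma_k)+2dC\norm{x_k-\lambda(y_k)}$.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

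Write $p=1+\rho$. All instances in $\mathcal H$ have $x_0=0$, $y_0=0$, $h(x,y)=-x$, and the same
fast noise, which we now define.

Let $u_k=x_k/\norm{x_k}$, or a fixed unit vector if $x_k=0$. Given $\F_k$, draw independently a
standard normal variable $\mathsf n$, a uniform unit vector $\mathsf w$ orthogonal to $u_k$, and,
if $D<\infty$, a chi-square variable $\mathsf s$ with $D-1$ degrees of freedom. The last is the
gamma law with shape $(D-1)/2$ and scale $2$. Set
\[
  \xi_{k+1}=
  \begin{cases}
    \mathsf n\,u_k+\sqrt{\mathsf s}\,\mathsf w, & D<\infty,\\
    \mathsf w, & D=\infty.
  \end{cases}
\]
When $d=D=1$, the term $\sqrt{\mathsf s}\,\mathsf w$ is omitted. The noise is centered. For
finite $D$ its conditional fourth moment is $D(D+2)\le L_0^4$. Its conditional covariance has
eigenvalue $1$ along $u_k$ and, for $d\ge2$, eigenvalue $(D-1)/(d-1)\ge1$ on the orthogonal
complement. The trace is $D$, so Assumption~\ref{ass:dimension} holds with $S=I$. If $D=d$, the
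conditional law is $N(0,I)$, and the noise is i.i.d.

\begin{lemma}[Few visits to a small ball]\label{lem:visits}
There are $c_0\in(0,1)$ and $C<\infty$ such that, for all $k\ge1$,
\[
  \sum_{i=0}^{k-1}\PP\big(\norm{x_i}\le c_0k^{-\theta/(2p)}\big)\le Ck^\theta.
\]
\end{lemma}

\begin{proof}
If $ap\ge1$, then $\theta=1$ and there is nothing to prove. Assume $ap<1$, so that $q=p$.

Define $v_0=0$ and $v_{i+1}=(1-\alpha_i)^2v_i+\alpha_i^2$. Let
$c_1=\min\{1/2,v_1/\alpha_1\}>0$. If $v_i\ge c_1\alpha_i$, then
\[
  v_{i+1}\ge(1-2\alpha_i)c_1\alpha_i+\alpha_i^2\ge c_1\alpha_i\ge c_1\alpha_{i+1}.
\]
So $v_i\ge c_1\alpha_i$ for all $i\ge1$. We can therefore fix $c_0\in(0,1)$ such that
$v_i>c_0^2k^{-a}$ whenever $1\le i\le k$.

If $D=\infty$, then $\norm{x_i}^2=v_i$ by orthogonality, and $\theta/(2p)=a/2$. Only $i=0$
contributes to the sum.

If $D<\infty$, then
$\norm{x_{i+1}}^2=\big((1-\alpha_i)\norm{x_i}+\alpha_i\mathsf n\big)^2+\alpha_i^2\mathsf s$. For
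$t\ge0$, the Gaussian and gamma Laplace transforms give
\[
  \E\big[e^{-t\norm{x_{i+1}}^2}\mid\F_i\big]
  =(1+2t\alpha_i^2)^{-D/2}\exp\Big(-\frac{t(1-\alpha_i)^2}{1+2t\alpha_i^2}\norm{x_i}^2\Big).
\]
By induction, $\E e^{-t\norm{x_i}^2}=(1+2tv_i)^{-D/2}$. Markov's inequality with $t=r^{-2}$
yields $\PP(\norm{x_i}\le r)\le e\,(r^2/v_i)^{D/2}$ for $i\ge1$. The sum is thus at most
$1+e\,k^{1-D(\theta-ap)/(2p)}$, which equals $1+e\,k^\theta$ by \eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a smooth $\psi:\R^d\to[0,1]$ with $\psi(x)=1$ for $\norm x\le1/2$ and $\psi(x)=0$ for
$\norm x\ge1$. Let $e_1$ be a unit vector in $\R^{d_y}$. For a sign sequence
$\omega=(\omega_j)_{j\ge1}$, define
\[
  f_\omega(x)=\sum_{j\ge1}\omega_j2^{-jp}\psi(2^jx),\qquad
  g_\omega(x,y)=-y+f_\omega(x)e_1.
\]
The slow noise is $e_1$ times an i.i.d.\ standard normal sequence, independent of the fast
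noise. These instances form $\mathcal H$.

\paragraph{Membership in the class.}
The target is $y^*_\omega=f_\omega(0)e_1$, and $\norm{y^*_\omega}\le1$. The instance has the form
\eqref{eq:normal-form} with $A=I$, $B=I$, $H=0$, and $R(x)=(f_\omega(x)-f_\omega(0))e_1$. Only
indices with $2^{-j}<2\norm x$ contribute to $R(x)$, so
\[
  \norm{R(x)}\le\frac{(2\norm x)^p}{1-2^{-p}}\le8\norm x^p.
\]
Hence $\mathcal H\subset\mathcal C(\rho,D)$, with $J=0$.

The gradient of the $j$th summand is supported in $2^{-j-1}\le\norm x\le2^{-j}$. So, for
$x\ne0$, we have $\norm{\nabla f_\omega(x)}\le C\min\{1,\norm x^\rho\}$ and
$\norm{\nabla^2f_\omega(x)}\le C\norm x^{\rho-1}$. The first bound and continuity make
$f_\omega$ Lipschitz. For $\rho>0$ we have $\nabla f_\omega(0)=0$ and
$\norm{\nabla f_\omega(x)-\nabla f_\omega(x')}\le C\norm{x-x'}^\rho$. To see the latter, use the
second bound when $\norm{x-x'}\le\norm x/2$ and the first bound otherwise.

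\paragraph{Information about one sign.}
Fix a rule and $k\ge1$. Let $j$ be the least integer with
$2^{-j}\le c_0(k^\theta+Q_k)^{-1/(2p)}$. Then $j\ge1$, and $\Delta_k=2^{-jp}$ satisfies
\begin{equation}\label{eq:Delta}
  \frac{(c_0/2)^{2p}}{k^\theta+Q_k}\le\Delta_k^2\le\frac1{k^\theta+Q_k}.
\end{equation}
Let $\omega'$ be $\omega$ with the $j$th sign reversed. Then
\[
  \norm{y^*_\omega-y^*_{\omega'}}=2\Delta_k,\qquad
  |f_\omega(x)-f_{\omega'}(x)|\le2\Delta_k\one_{\{\norm x\le2^{-j}\}}.
\]
Let $P_\omega$ be the law of the seed and of everything observed before $y_k$ is chosen. Given
the same past, the two instances lead to the same choices by the rule and to the same law for
the next fast observation. A slow observation at $x$ is Gaussian along $e_1$ with unit variance,
and its two means differ by $|f_\omega(x)-f_{\omega'}(x)|$. The law of $(x_i)$ depends neither
on $\omega$ nor on the rule. The chain rule for relative entropy, Lemma~\ref{lem:visits}, and
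\eqref{eq:Delta} now give
\[
  \mathrm{KL}(P_\omega\,\|\,P_{\omega'})
  \le2\Delta_k^2\Big(Q_k+\sum_{i<k}\PP(\norm{x_i}\le2^{-j})\Big)\le C_4,
\]
with $C_4$ depending only on the class parameters.

\paragraph{Testing.}
The Bretagnolle--Huber inequality \cite[Chapter~2]{tsybakov} states that
$P(E)+P'(E^c)\ge\frac12\exp(-\mathrm{KL}(P\,\|\,P'))$ for all probability measures $P,P'$ and
every event $E$. Put
\[
  \varphi_k(\omega)=P_\omega\big(\norm{y_k-y^*_\omega}\ge\Delta_k\big).
\]
If $\norm{y_k-y^*_\omega}<\Delta_k$, then $\norm{y_k-y^*_{\omega'}}\ge\Delta_k$. Hence
$\varphi_k(\omega)+\varphi_k(\omega')\ge\frac12e^{-C_4}$. Let $d\omega$ be the law of independent
fair signs. It is invariant under $\omega\mapsto\omega'$, so
\begin{equation}\label{eq:average}
  \int\varphi_k(\omega)\,d\omega\ge\tfrac14e^{-C_4},\qquad k\ge1.
\end{equation}
On the instance $\omega$ we have $\E\norm{y_k-y^*_\omega}^2\ge\Delta_k^2\varphi_k(\omega)$. So
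\eqref{eq:Delta} and \eqref{eq:average} prove \eqref{eq:lower}, with
$c=\frac14e^{-C_4}(c_0/2)^{2p}$.

\paragraph{A fixed hard instance.}
The prior does not depend on $k$, and $0\le\varphi_k\le1$. By the reverse Fatou lemma and
\eqref{eq:average}, $\int\limsup_k\varphi_k\,d\omega\ge\frac14e^{-C_4}$. Some $\omega$ therefore
has $\limsup_k\varphi_k(\omega)\ge\frac14e^{-C_4}$. That instance satisfies
\eqref{eq:individual}.
\end{proof}

\end{document}
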